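# Deciding Disjunctive Well-Foundedness for Existential Horn Clauses over Linear Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work shows that disjunctive well-foundedness, the property of being a finite union of well-founded relations, is decidable for relations definable in linear arithmetic.

Existential Horn Clauses (EHCs) use this property as their primitive for liveness, in particular in CTL\* verification and synthesis. Well-foundedness itself is undecidable in linear integer arithmetic.

For existential formulas over the integers, the rationals, the reals, or mixed sorts, we prove that the problem is coNP-complete. We do not assume that the relation is transitive or that its well-founded parts are definable. For a conjunction of linear constraints over a single sort, *two* well-founded relations suffice whenever finitely many do. Over the rationals or the reals, this case is decidable in polynomial time.

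It follows that one can decide whether given linear-arithmetic formulas solve a set of EHCs over linear arithmetic. We also address the conjecture that EHCs and pfwCSP are inter-reducible. It holds for semantic solutions, and fails for solutions expressible in linear integer arithmetic.

## 1 Introduction

This work gives a decision procedure for the only constraint of Existential Horn Clauses that is not first-order, when the background theory and the predicates are written in linear arithmetic.

*Existential Horn Clauses (EHCs)* [5] consist of implications with existentially quantified heads and of clauses $dwf(q)$. The latter require $q$ to be *disjunctively well-founded* [12], that is, covered by finitely many well-founded relations.

Carelli and Grumberg [7] translate CTL\* verification, and CTL\* synthesis from partial programs, to EHC satisfiability. Their completeness theorems are semantic: the satisfying interpretation may be any family of relations. A solver, however, returns formulas. Can we decide whether a given list of formulas is a solution?

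There is good reason to expect that we cannot. Well-foundedness is undecidable in linear integer arithmetic. Even for a single conjunction of linear constraints, its decidability is listed as open in the survey [2]. A $dwf$-clause appears to ask for more, since it quantifies over an unknown number of arbitrary well-founded relations.

We show that the question is decidable nevertheless. We first treat a *loop*, meaning an existentially quantified conjunction of linear constraints over one of $\mathbb Z,\mathbb Q,\mathbb R$. With a loop we associate a small system of linear conditions, whose solutions we call *witnesses*. A witness maps an infinite shift graph into the loop, and Ramsey's theorem then excludes every finite cover. If there is no witness, we use linear programming duality over a field of rational functions to split the loop into two well-founded relations. Thus, for loops, being a union of two terminating relations is decidable, in polynomial time over $\mathbb Q$ and $\mathbb R$ (Corollary 1).

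Next, we turn to arbitrary formulas. For existential formulas the problem is coNP-complete, and $dwf$ can be eliminated like a quantifier, even in the presence of parameters (Theorem 4). Consequently, expressible solutions of EHCs over linear arithmetic can be checked, and can be found whenever they exist (Theorem 5). They need not always exist, so CTL\* verification remains undecidable.

Finally, we compare EHCs with pfwCSP [16], a constraint language that uses plain well-foundedness. As reported in [7], the two are conjectured to be inter-reducible. An elementary encoding confirms this for semantic solutions. For solutions expressible in linear integer arithmetic, our decision procedure rules out even a Turing reduction from pfwCSP to EHCs (Theorem 6).

#### Related work

Podelski and Rybalchenko [12] prove that a relation is well-founded iff its transitive closure is disjunctively well-founded. The solver E-HSF [5] establishes $dwf$-clauses by synthesizing ranking functions. Section 4 shows that a search for well-founded parts within linear arithmetic cannot be complete.

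The closest works are those of Dang and Ibarra [8] and of Bergsträßer, Ganardi, Lin and Zetzsche [4]. They decide whether a linear-arithmetic relation has an infinite clique, and [4] eliminates the corresponding Ramsey quantifier from existential formulas in polynomial time. This settles our problem for *transitive* relations. Absence of cliques and self-loops is also enough for the soundness of a termination proof. In general, however, it is strictly weaker than $dwf$, so it does not decide whether an EHC is satisfied. To our knowledge, decidability of the general case was not known.

Like the clique witnesses of [4], our witnesses have a diverging, a constant and a vanishing part. They also resemble geometric nontermination arguments [11], with an infinitely large growth rate. Their duals are a variant of nested ranking functions [10, 1]. Shift graphs go back to Erdős and Hajnal [9].

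Infinite cliques are decidable for all automatic relations [3]. In contrast, Appendix A.2 shows that disjunctive well-foundedness is undecidable for them.

Tsukada [14] studies the recursion-theoretic difficulty of satisfiability for extended Horn clauses. Our separation concerns solutions given by formulas.

## 2 Preliminaries

### 2.1 Existential Horn clauses

A relation $R\subseteq X\times X$ is *well-founded* if no infinite sequence satisfies $R(x_i,x_{i+1})$ for all $i$. It is *disjunctively well-founded* (dwf) if it is a finite union of well-founded relations. These relations are arbitrary.

A set of EHCs over a background structure consists of clauses $dwf(q)$ and of universally closed implications $body\to\exists w\colon head$. Both sides of an implication are conjunctions of a quantifier-free constraint and of atoms with uninterpreted predicates.

A *solution* assigns relations to the predicates so that all implications hold and every $q$ with a clause $dwf(q)$ is dwf. It is *expressible* if each assigned relation is defined by a first-order formula.

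### 2.2 Linear arithmetic

Fix $\mathbb F\in\{\mathbb Q,\mathbb R\}$. In *linear arithmetic*, each variable ranges over $\mathbb Z$ or over $\mathbb F$. Atoms are strict or weak linear inequalities with integer coefficients, written in binary. We use three known facts.

**Fact 1** ([17]). Truth of sentences is decidable, and every formula is effectively equivalent to an existential formula.

**Fact 2** ([4, Lemma 3.5 and Proposition 3.6]). Satisfiability of existential formulas is NP-complete. After each $\mathbb F$-variable is split into its integer and fractional parts, an existential formula can be rewritten in polynomial time as an existential formula in which no atom mixes the two sorts.

These facts are usually stated for $\mathbb R$. They carry over to $\mathbb Q$, which has the same linear theory.

**Fact 3** (Tucker's theorem [15]). For every matrix $M$ over an ordered field, there are a column vector $u$ and a row vector $\kappa$ such that $Mu\ge0$, $\kappa\ge0$, $\kappa M=0$, and for every row $i$ exactly one of $(Mu)_i$ and $\kappa_i$ is positive.

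We will apply Fact 3 to the field $\mathbb Q(z)$ of rational functions. An element of this field is positive if its values are positive for all large $z$. The *support* of a vector is the set of its nonzero positions.

### 2.3 Shift patterns and abstractions

A *shift pattern* of order $k\ge0$ in $R$ is a map $\xi$ from increasing $(k+1)$-tuples of positive integers to $X$ such that

$$R\big(\xi(n_0,\dots,n_k),\ \xi(n_1,\dots,n_{k+1})\big)\qquad\text{whenever } n_0<\dots<n_{k+1}.$$

Ignoring the last arguments turns it into a pattern of any larger order.

**Lemma 1.** *A relation with a shift pattern is not dwf.*

*Proof.* Let $R=R_1\cup\dots\cup R_l$. Color each tuple $n_0<\dots<n_{k+1}$ by the index of an $R_i$ containing the displayed pair. Ramsey's theorem gives an infinite homogeneous set $a_0<a_1<\cdots$. The states $\xi(a_j,\dots,a_{j+k})$, $j\ge 0$, form an infinite path in one $R_i$. ∎

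A map $\alpha$ from $X$ to a countable set induces an *abstract graph*, whose edges are the pairs $(\alpha(x),\alpha(x'))$ with $R(x,x')$. We call $\alpha$ a *separating abstraction* of $R$ if this graph has no self-loop and each vertex has finitely many successors.

**Lemma 2.** *A relation with a separating abstraction is a union of two well-founded relations.*

*Proof.* Assume that the abstract vertices are natural numbers. Choose $0=a_0<a_1<\cdots$ so that all successors of vertices below $a_j$ lie below $a_{j+1}$. Let $V_j=[a_j,a_{j+1})$. An edge starting in $V_j$ ends in $V_0\cup\dots\cup V_{j+1}$.

Define two orders of type $\omega$:

- The first lists the blocks as $V_1,V_0,V_3,V_2,\dots$, each block in increasing order.
- The second lists them as $V_0,V_2,V_1,V_4,V_3,\dots$, each block in decreasing order.

The orders disagree on any two distinct vertices in the same block or in adjacent blocks. An edge between such vertices therefore descends in one of them. Every other edge leads from $V_j$ to some $V_i$ with $i\le j-2$, and descends in both. Split $R$ according to the order in which its abstract edge descends. ∎

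## 3 Reduction of disjunctive well-foundedness to linear constraints

Let $D\in\{\mathbb Z,\mathbb Q,\mathbb R\}$. A *loop* $S$ over $D$ is a system of $m$ inequalities

$$Ax+Bx'+Cy+g\ \rhd\ 0,\qquad x,x'\in D^d,\quad y\in D^{d'}.$$

Here $A,B,C$ are integer matrices, $g\in D^m$, and each row $i$ has its own sign $\rhd_i\in\{\ge,>\}$. In complexity statements $g$ is an integer vector.

A solution $(x,x',y)$ is a *transition*, and the left-hand side $s$ is its *slack*. The relation $R_S$ consists of the pairs $(x,x')$ that extend to a transition. Put

$$M(z)=(A+zB\mid C),\qquad N(z)=(zA+B\mid C).$$

**Definition 1.** A *witness* for $S$ consists of $c\in D^{d+d'}$ and $u,w\in\mathbb Q(z)^{d+d'}$, with $w=0$ if $D=\mathbb Z$, such that for every row $i$, in the lexicographic order,

$$\Big(\,(M(z)u)_i,\ \ (M(1)c+g)_i,\ \ (N(z)w)_i\,\Big)\ \rhd_i\ (0,0,0).\tag{1}$$

**Explanation of Definition 1:** A witness describes a transition at three scales. The vector $u$ is a very large part of the state, which the transition multiplies by $z$. The vector $c$ is a part that stays unchanged. The vector $w$ is a very small part, which is divided by $z$ and cannot occur over the integers. Each row is decided by the largest scale on which it does not vanish.

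The indeterminate $z$ can be replaced by a number with polynomially many bits. Let $H\ge1$ bound the absolute values of the entries of $A,B,C$, and let $\Lambda$ be an integer with

$$\Lambda>(d+d')!\,(2H)^{d+d'}.$$

A *numeric witness* is defined like a witness, with $\Lambda$ in place of $z$ and with $u,w\in D^{d+d'}$.

**Theorem 1 (complexity).** *A loop has a witness iff it has a numeric witness. The existence of a witness is in NP for $D=\mathbb Z$, and is decidable in polynomial time for $D\in\{\mathbb Q,\mathbb R\}$.*

*Proof.* Over any ordered field, the signs of the minors of a matrix determine which sign vectors occur in its column space [6, Chapter 3]. Indeed, each vector of that space is a cancellation-free sum of vectors of minimal support, and Cramer's rule expresses the latter by minors.

A minor of $M(z)$ or $N(z)$ is an integer polynomial whose coefficients have absolute values summing to less than $\Lambda$. Its sign at $\Lambda$ is thus its sign in $\mathbb Q(z)$. Condition (1) depends on $u$ and $w$ only through the sign vectors of $M(z)u$ and $N(z)w$. This proves the first claim; for $D=\mathbb Z$ we also scale a rational $u$ to an integer vector. Membership in NP follows from Fact 2.

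For $D\in\{\mathbb Q,\mathbb R\}$, compute the following sets, using one linear program per row.

1. The set $I$ of rows that vanish for all $u$ with $M(\Lambda)u\ge0$.
2. The set $J\subseteq I$ of rows that vanish for all $c$ with $(M(1)c+g)_I\ge0$. If there is no such $c$, report that there is no witness.
3. The set $J_0\subseteq J$ of rows that vanish for all $w$ with $(N(\Lambda)w)_J\ge0$.

A numeric witness must satisfy these three systems in turn, so its triple is zero on $J_0$. Conversely, by convexity each system has a solution that is positive on all rows not forced to vanish. Together these solutions give a positive triple on every row outside $J_0$. Hence a witness exists iff step 2 succeeds and $J_0$ contains no strict row. ∎

### 3.1 Soundness

**Theorem 2 (soundness).** *If a loop $S$ has a witness, then $R_S$ has a shift pattern, and so is not dwf.*

*Proof.* Multiply $u$ and $w$ by positive elements of $\mathbb Q(z)$ so that their entries are integer polynomials, of degree at most $k$, say. Separating the first $d$ coordinates from the last $d'$, write

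$$u=\sum_{j=0}^k(u_j,\tilde u_j)z^j,\qquad c=(c^x,c^y),\qquad w=\sum_{j=0}^k(w_j,\tilde w_j)z^j.$$

For an integer $T\ge2$, define

$$\xi(n_0,\dots,n_k)=c^x+\sum_{j=0}^k u_jT^{n_j}+\sum_{j=0}^k w_jT^{-n_{k-j}}.$$

Given $0<n_0<\dots<n_{k+1}$, take $x=\xi(n_0,\dots,n_k)$, $x'=\xi(n_1,\dots,n_{k+1})$ and

$$y=c^y+\sum_{j=0}^k\tilde u_jT^{n_j}+\sum_{j=0}^k\tilde w_jT^{-n_{k+1-j}}.$$

These vectors have entries in $D$. Writing $[z^j]$ for the coefficient of $z^j$, we find that $Ax+Bx'+Cy+g$ equals

$$\sum_{j=0}^{k+1}[z^j]\big(M(z)u\big)\,T^{n_j}\ +\ \big(M(1)c+g\big)\ +\ \sum_{j=0}^{k+1}[z^j]\big(N(z)w\big)\,T^{-n_{k+1-j}}.$$

The exponents are distinct integers, and the coefficients do not depend on them. We can therefore fix one large $T$ for which every row has the sign of its nonzero term of largest exponent, or is zero if there is no such term. This is the lexicographic sign of the triple in (1). Thus $(x,x',y)$ is a transition, and Lemma 1 applies. ∎

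### 3.2 Completeness

We first turn a dual solution over $\mathbb Q(z)$ into identities about single transitions.

**Lemma 3.** *Let $\kappa\ge0$ be a row vector over $\mathbb Q(z)$ with $\kappa M(z)=0$. There are integers $\lambda\ge2$ and $k\ge1$, nonnegative integer row vectors $\kappa_0,\dots,\kappa_k$, and linear forms $f_{-1},f_0,\dots,f_k$ with $f_{-1}=f_k=0$, such that*

$$\kappa_j(Ax+Bx'+Cy)=\lambda f_j(x)+f_{j-1}(x)-f_j(x')\qquad(0\le j\le k).$$

*The support of $\kappa$ equals that of $\kappa_0$ and contains that of every $\kappa_j$.*

*Proof.* Scale $\kappa$ so that its entries are integer polynomials, of degree at most some $k\ge1$. Its nonzero entries have positive leading coefficients. For a large integer $\lambda$, the expansion $\kappa=\sum_{j=0}^k\kappa_j(z-\lambda)^j$ therefore has nonnegative coefficients with the stated supports.

Put $\kappa_{-1}=0$. Comparing powers of $z-\lambda$ in $\kappa M(z)=0$ gives

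$$\kappa_jC=0,\qquad \kappa_j(A+\lambda B)+\kappa_{j-1}B=0,\qquad \kappa_kB=0.$$

Take $f_j(x)=-\kappa_jBx$. ∎

**Theorem 3 (completeness).** *If a loop $S$ has no witness, then $R_S$ is a union of two well-founded relations.*

*Proof.* We build separating abstractions and apply Lemma 2. The first part of the argument is common to all three domains.

**Bounding the slack:** Apply Fact 3 to $M(z)$, obtaining $u$ and $\kappa$. Let $I$ be the support of $\kappa$. Then $M(z)u$ is zero on $I$ and positive elsewhere.

Apply Lemma 3 to $\kappa$, and choose an integer $K\ge1$ with $|\kappa_jg|\le K$ for all $j$. Every transition has $s\ge0$, so

$$0\ \le\ \kappa_js\ \le\ \lambda f_j(x)+f_{j-1}(x)-f_j(x')+K\qquad(0\le j\le k).\tag{2}$$

Define

$$p(x)=\big\lceil\max\big(K,f_0(x),\dots,f_{k-1}(x)\big)\big\rceil,$$

$$b(x)=\{\,j\in\{0,\dots,k\}: f_j(x)\ge-(k-j)(\lambda+1)\,p(x)\,\}.$$

By (2), every transition satisfies

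$$p(x')\le(\lambda+2)\,p(x).\tag{3}$$

Call a transition *level* if $p(x)=p(x')$ and $b(x)=b(x')$. Consider a level transition. We have $k\in b(x')$. If $j\in b(x')$ and $j\ge1$, then (2) gives

$$f_{j-1}(x)\ \ge\ f_j(x')-\lambda f_j(x)-K\ \ge\ -(k-j+1)(\lambda+1)\,p(x),$$

so $j-1\in b(x)=b(x')$. By induction, $0\in b(x')$.

Now (2) with $j=0$ yields $\kappa_0s\le Lp(x)$, where $L=(k+1)(\lambda+1)$. The entries of $\kappa_0$ on $I$ are positive integers. Hence every level transition satisfies

$$0\le s_i\le Lp(x)\qquad(i\in I).\tag{4}$$

**Integer case:** Let $\Gamma\subseteq\mathbb Z^I$ be the group of all vectors $(M(1)c)_I$ with $c$ integral, and let $G=\mathbb Z^I/\Gamma$.

Every transition has $(s-g)_I\notin\Gamma$. Otherwise $s_I=(M(1)c+g)_I$ for some integral $c$, and $(u,c,0)$ would be a witness. Since

$$s-g=M(1)\binom{x}{y}+B(x'-x),$$

the vectors $(s-g)_I$ and $(B(x'-x))_I$ have the same nonzero class in $G$.

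Fix $n$. By (4), the level transitions with $p(x)=n$ produce only finitely many such classes. As $G$ is a finitely generated abelian group, there is an integer $\mu(n)\ge1$ such that none of these classes lies in $\mu(n)G$. Those transitions therefore satisfy $x\not\equiv x'\pmod{\mu(n)}$. It follows that

$$\alpha(x)=\big(p(x),\ b(x),\ x\bmod\mu(p(x))\big)$$

induces no self-loop. Only finitely many abstract vertices share a value of $p$, so (3) gives finite branching. Thus $\alpha$ is separating.

**Rational and real case:** Apply Fact 3 over $D$ to the matrix

$$\begin{pmatrix}M(1)_I& g_I\\ 0&1\end{pmatrix}.$$

We obtain a row vector $\eta\ge0$, with support $J\subseteq I$, such that $\eta M(1)=0$. According to which of the two solutions is positive in the last row, one of the following holds:

- (a) $\eta g<0$.
- (b) $\eta g=0$, and for some $c=(c^x,c^y)$ the vector $M(1)c+g$ is zero on $J$ and positive on $I\setminus J$.

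We may multiply $\eta$ by any positive constant, which we fix separately in each case. Put $h(x)=\eta Bx$. Then

$$\eta s=h(x')-h(x)+\eta g.\tag{5}$$

By (4) and (5), there is an integer $L'\ge1$ such that $0\le h(x')-h(x)\le L'p(x)$ on all level transitions. Let

$$r(x)=\lfloor h(x)\rfloor\bmod\big(L'p(x)+1\big).$$

On a level transition we then have

$$r(x)=r(x')\ \Longrightarrow\ \lfloor h(x)\rfloor=\lfloor h(x')\rfloor.\tag{6}$$

**Case (a):** Scale $\eta$ so that $\eta g=-1$. By (5), every transition has $h(x')-h(x)\ge1$. By (3) and (6), the map $(p,b,r)$ is a separating abstraction.

**Case (b):** Apply Fact 3 to the rows $J$ of $N(z)$, obtaining $w$ and a row vector $\theta$ with support $J_0\subseteq J$. For $(u,c,w)$, the triple in (1) is zero on $J_0$ and positive elsewhere. Since $(u,c,w)$ is not a witness, $J_0$ contains a strict row.

On the rows $J$, the slack equals $A(x-c^x)+B(x'-c^x)+C(y-c^y)$. Apply Lemma 3 to $\theta$, exchanging $(A,x)$ with $(B,x')$, and translate the resulting forms by $c^x$. This gives integers $\nu\ge2$ and $l\ge1$, nonnegative vectors $\theta_0,\dots,\theta_l$, and affine functions $e_j$ with $e_{-1}=e_l=0$, such that

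$$\sigma_j:=\theta_js=\nu e_j(x')+e_{j-1}(x')-e_j(x)\qquad(0\le j\le l).\tag{7}$$

All $\theta_j$ are supported in $J$, so we can scale $\eta$ to have $\theta_j\le\eta$ for all $j$. The support of $\theta_0$ contains a strict row. Hence every transition satisfies

$$\sigma_0>0,\qquad 0\le\sigma_j\le h(x')-h(x).\tag{8}$$

Let $q(x)=\max\big(0,e_0(x),\dots,e_{l-1}(x)\big)$. By (7) and (8),

$$q(x)\le(\nu+1)\,q(x').\tag{9}$$

Thus no transition leads from $X_+=\{q>0\}$ to $X_0=\{q=0\}$. It suffices to split the restrictions of $R_S$ to $X_0$ and to $X_+$ into two well-founded parts each. We then unite the two first parts, unite the two second parts, and add all pairs of $R_S$ from $X_0$ to $X_+$ to the first union. Both unions are well-founded, because an infinite path eventually stays in $X_0$ or in $X_+$.

*The restriction to $X_0$.* Let $Z(x)=\{j\in\{0,\dots,l\}:e_j(x)=0\}$. Suppose that a transition within $X_0$ has $Z(x)=Z(x')$. This set contains $l$. If it contains $j\ge1$, then (7) gives $e_{j-1}(x')=\sigma_j\ge0$. Since $q(x')=0$, the set also contains $j-1$. So it contains $0$, and then $\sigma_0=0$, contradicting (8). As $Z$ has finite range, it is a separating abstraction.

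*The restriction to $X_+$.* Let $t(x)=2l\lceil1/q(x)\rceil$. By (9) and the definition of $t$,

$$t(x')\le(\nu+1)\,t(x),\qquad q(x')\ge 2l/t(x').\tag{10}$$

Put $\beta_l=0$ and $\beta_{j-1}=(\nu+1)\beta_j+1$. For $0\le j<l$, let $\gamma_j(x)=\lfloor t(x)e_j(x)\rfloor$ if $|e_j(x)|\le\beta_j$, and $\gamma_j(x)=\bot$ otherwise. Define

$$\alpha(x)=\Big(p(x),\ b(x),\ r(x),\ t(x),\ \lfloor t(x)h(x)\rfloor\bmod t(x),\ \gamma_0(x),\dots,\gamma_{l-1}(x)\Big).$$

Only finitely many abstract vertices share given values of $p$ and $t$. By (3) and (10), the abstract graph is finitely branching.

Suppose that a transition has $\alpha(x)=\alpha(x')$, and put $\varepsilon=1/t(x)$. By (6), $h(x)$ and $h(x')$ have the same integer part. By the fifth component of $\alpha$, their fractional parts differ by less than $\varepsilon$. So (8) gives $0\le\sigma_j<\varepsilon\le1$ for all $j$.

We claim that $|e_j|\le\beta_j$ at both $x$ and $x'$. This is clear for $j=l$. If it holds for some $j\ge1$, then (7) gives $|e_{j-1}(x')|\le\beta_{j-1}$. Since $\gamma_{j-1}(x)=\gamma_{j-1}(x')$, the same bound holds at $x$. This proves the claim.

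Hence no $\gamma_j$ equals $\bot$, and $|e_j(x)-e_j(x')|<\varepsilon$ for all $j$. Rewriting (7), we obtain

$$\big|(\nu-1)e_j(x')+e_{j-1}(x')\big|=\big|\sigma_j+e_j(x)-e_j(x')\big|<2\varepsilon.$$

Since $\nu-1\ge1$ and $e_{-1}=0$, induction gives $|e_j(x')|<2(j+1)\varepsilon$. Therefore $q(x')<2l\varepsilon$, contradicting (10). So $\alpha$ is separating. ∎

Theorems 1–3 combine as follows.

**Corollary 1.** *For a loop $S$ over $\mathbb Z$, $\mathbb Q$ or $\mathbb R$, the following are equivalent:*

1. *$R_S$ is dwf.*
2. *$R_S$ is a union of two well-founded relations.*
3. *$R_S$ has no shift pattern.*
4. *$S$ has no witness.*

*Deciding these conditions is in coNP over $\mathbb Z$, and takes polynomial time over $\mathbb Q$ and $\mathbb R$.*

## 4 Case study: three small loops

**The parts may be inexpressible.** Consider $x\ge1\wedge x'=2x$ over $\mathbb Z$. A witness needs $(z-2)u=0$, so $u=0$. It then needs $c\ge1$ and $c=2c$, which is impossible. The loop is thus a union of two well-founded relations, although it is not well-founded. In particular, the number two in Theorem 3 is optimal.

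This loop is not a finite union of well-founded relations definable in linear arithmetic. The domains of such parts would be ultimately periodic, with a common period $\mu$. One domain would contain all large multiples of $\mu$, and its part would have an infinite path.

**The domain matters.** Consider $x<x'\le2x$. The conditions $(z-1)u\ge0$ and $(2-z)u\ge0$ force $u=0$. Over $\mathbb Z$, the strict row then has the triple $(0,0,0)$, so the loop is dwf. Over $\mathbb Q$, the triple $(u,c,w)=(0,1,-1)$ is a witness. It describes states that approach $1$ from below.

**Cliques do not suffice.** Consider $x_1<x_2\wedge x_1'=x_2$ over $\mathbb Z$. No states $a,b,c$ satisfy $R(a,b)$, $R(a,c)$ and $R(b,c)$, since this would give $b_1=a_2=c_1=b_2$ and $b_1<b_2$. So the relation has neither a self-loop nor an infinite clique. Yet $u=(1,z)$ and $c=0$ form a witness, and the relation is not dwf.

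## 5 Eliminating $dwf$ from arbitrary formulas

We now allow Boolean structure, mixed sorts, and a tuple $a$ of parameters. The tuples $x$ and $x'$ always have the same sorts.

**Theorem 4 (elimination).**

1. *From an existential linear-arithmetic formula $\varphi(x,x',a)$, one can compute in polynomial time an existential formula $\varphi^\sharp(a)$ that holds exactly when the relation $\varphi(\cdot,\cdot,a)$ is not dwf.*
2. *Disjunctive well-foundedness is coNP-complete for existential linear-arithmetic formulas, and decidable for all linear-arithmetic formulas.*
3. *A relation definable in linear arithmetic is dwf iff it has no shift pattern.*

*Proof.* Splitting variables into integer and fractional parts only renames the states. By Fact 2, we may therefore assume that no atom mixes sorts. After pushing negations into the inequalities, $\varphi$ has the form $\exists y\,\Phi$, where $\Phi$ is a positive Boolean combination of atoms.

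Fix $a$. Call a set $E$ of atoms *sufficient* if $\Phi$ evaluates to true when exactly the atoms in $E$ are assigned true. Such a set defines a loop over $\mathbb Z$ and a loop over $\mathbb F$, on disjoint variables. The parameters affect only their constant vectors $g$. Let $R_E$ be the product of the two loop relations. Then $\varphi(\cdot,\cdot,a)$ is the finite union of the relations $R_E$, so it is dwf iff all of them are.

If one of the two loops has no witness, its relation is dwf by Theorem 3. Pulling its cover back along the projection shows that $R_E$ is dwf. If both loops have witnesses, Theorem 2 gives two shift patterns, which we may take to have the same order. Pairing them gives a shift pattern in $R_E$. Together with Lemma 1 and Fact 1, this proves claim 3. It also shows that $\varphi(\cdot,\cdot,a)$ is not dwf iff both loops of some sufficient set have witnesses.

Choose $\Lambda$ large enough for the set of all atoms, and hence for each subset. In $\Phi$, replace every atom by its condition (1) with $z=\Lambda$, using one tuple of variables $(u,c,w)$ for each sort. Quantify these variables existentially, together with the integer and fractional parts of $a$, constrained to be those parts. The result has polynomial size, and by Theorem 1 it is the required $\varphi^\sharp$. This proves claim 1.

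Membership in coNP follows from Fact 2, and decidability from Fact 1. For hardness, note that $x'=x\wedge\psi(x)$ is dwf iff $\psi$ is unsatisfiable. ∎

## 6 Expressible solutions of EHCs

### 6.1 Checking and finding solutions

A *template* assigns a linear-arithmetic formula to every uninterpreted predicate. These formulas may share additional free variables $a$, which act as unknown constants.

**Theorem 5.** *Let $\Pi$ be a set of EHCs over linear arithmetic.*

1. *For every template, one can compute a linear-arithmetic formula defining the values of $a$ for which the template solves $\Pi$. In particular, it is decidable whether given formulas solve $\Pi$.*
2. *There is an algorithm that, on input $\Pi$, halts iff $\Pi$ has an expressible solution, and then outputs one.*

*Proof.* Substituting the template turns each implication into a first-order formula with free variables $a$. For a clause $dwf(q)$, make the formula $\varphi$ assigned to $q$ existential by Fact 1, and take $\neg\varphi^\sharp(a)$. The conjunction of all these formulas proves claim 1. For claim 2, enumerate the templates without parameters and check each one. ∎

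The theorem applies to the clause sets $Clauses(P,\phi)$ and $\Delta(P,H,\phi)$ that [7] constructs for CTL\* verification and synthesis, when the program and the assertions are linear. By the soundness theorems of [7], a solution proves $P\models\phi$ in the first case. In the second case, it supplies formulas for the missing conditions and assignments.

### 6.2 EHCs and pfwCSP

A *pfwCSP* [16] is a finite set of universally closed clauses. Each clause is a disjunction of a quantifier-free constraint and of possibly negated predicate atoms. Some predicates are declared to be well-founded, and some to be graphs of total functions. Solutions and expressible solutions are defined as for EHCs.

**Theorem 6.**

1. *Over any background structure with equality and a Boolean sort, satisfiability of EHCs and of pfwCSP are inter-reducible in polynomial time.*
2. *Over linear integer arithmetic, the existence of an expressible solution for pfwCSP is not Turing reducible to the existence of an expressible solution for EHCs.*

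*Proof.* Claim 1 is proved in Appendix A.1.

For claim 2, take a deterministic counter machine. Consider states $(n,i,\mathit{conf})$, where $n,i\ge0$ and $\mathit{conf}$ is a configuration. Define a quantifier-free relation $T$ with two kinds of steps:

- If $i>0$, perform one machine step, decrement $i$, and keep $n$.
- If $\mathit{conf}$ is halting, increment $n$, restart the machine on the new $n$, and choose any $i\ge0$.

An infinite path must restart infinitely often. So $T$ has an infinite path iff the machine halts on all but finitely many inputs. This property is $\Sigma^0_3$-complete [13].

Consider the pfwCSP $\{T(v,v')\to W(v,v')\}$, with $W$ declared well-founded. It has an expressible solution iff $T$ is well-founded, since we can take $W=T$. The pfwCSP problem is therefore $\Pi^0_3$-hard. By Theorem 5 the EHC problem is recursively enumerable, so every problem Turing reducible to it lies in $\Delta^0_2$. ∎

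## 7 Conclusion

In linear arithmetic, disjunctive well-foundedness is decidable, and shift patterns are its only obstruction. For a conjunction over a single sort, two well-founded parts are enough whenever a finite cover exists. The choice of $dwf$ in EHCs therefore has a lasting effect: it gives the same semantic power as plain well-foundedness, while keeping expressible solutions checkable.

The result does not extend to automatic relations. We leave open whether it extends to polynomial constraints over the reals.

## A Appendix

### A.1 Proof of Theorem 6, claim 1

**From pfwCSP to EHCs:** Move the negated atoms and the negated constraint of each clause to the body. Express the remaining disjunction with existential Boolean variables, as in [7, Section 2.1]. A functional predicate $F$ is described by

$$\top\to\exists y\colon F(v,y),\qquad F(v,y)\wedge F(v,y')\to y=y'.$$

For a well-founded predicate $W$, add a fresh predicate $W^+$, clauses saying that $W^+$ is transitive and contains $W$, and the clause $dwf(W^+)$. By [12], such a $W^+$ exists iff $W$ is well-founded.

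**From EHCs to pfwCSP:** Replace existential variables by Skolem functions, represented by functional predicates, and split conjunctive heads.

It remains to encode $dwf(q)$ for a relation on a set $X$ of tuples. We use elements of $X$ as colors. Introduce a function $col\colon X^2\to X$, with one functional predicate per coordinate, a predicate $U$, and well-founded predicates $W,L_1,L_2$. Require

$$q(v,v')\wedge col(v,v')=i\ \to\ U(i)\wedge W\big((i,v),(i,v')\big),$$

$$U(i)\wedge U(j)\wedge i\ne j\ \to\ L_1(i,j)\vee L_1(j,i),\qquad L_1(i,j)\to L_2(j,i).$$

If $U$ were infinite, Ramsey's theorem would give an infinite path in $L_1$ or in $L_2$. So finitely many colors occur on $q$. Each color class is well-founded because $W$ is, and hence $q$ is dwf.

Conversely, let $q$ be dwf. If $X$ is infinite, it has enough elements to name the parts of a cover. If $X$ is finite, then $q$ is irreflexive. It is then empty if $|X|=1$, and otherwise is covered by a strict linear order and its converse, so again there are enough colors. Let $U$ be the set of colors used, $L_1$ a strict linear order on $U$, $L_2$ its converse, and $W$ the disjoint union of the parts. ∎

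### A.2 Automatic relations

A relation on words is *automatic* if a finite automaton recognizes it while reading both words synchronously.

**Proposition 1.** *Disjunctive well-foundedness is undecidable for automatic relations.*

*Proof.* Take a deterministic Turing machine, started on the empty tape, whose halting configurations have no successor. Write configurations as words padded with blanks, and let $\vdash$ be the step relation between words of equal length.

Relate $c_1\#\cdots c_n\#$ to $c_1'\#\cdots c'_{n'}\#$ if $n'\ge n\ge1$, the configuration $c_n$ is halting, and for every $i\le n$ either $c_i'\vdash c_i$, or $c_i'=c_i$ is initial. This relation $R$ is automatic.

Suppose that $R$ has an infinite path. Follow along it the slot that is last in its first word. The slot initially holds a halting configuration, and moves one machine step backwards at a time until it holds an initial configuration. Until then its contents are pairwise distinct, because they halt after different numbers of steps. They all have the same length, so an initial configuration is reached, and the machine halts. Thus $R$ is well-founded if the machine does not halt.

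If the machine has a halting run $d_0\vdash\dots\vdash d_k$, then

$$\xi(n_0,\dots,n_k)=(d_0\#)^{n_0}(d_1\#)^{n_1-n_0}\cdots(d_k\#)^{n_k-n_{k-1}}$$

is a shift pattern in $R$. By Lemma 1, $R$ is dwf iff the machine does not halt. ∎
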